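# When Local Steps Restore Acceleration: Nearly Tight Bounds for Convex Federated Learning with Quantized Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over mobile devices saves computing time by quantizing weights and saves communication time by taking local steps. We determine how the two interact for smooth convex losses with arbitrarily heterogeneous data. Each device evaluates stochastic gradients only at the points of a finite number format, fixed before the losses are chosen. Optimizer state and messages are unrestricted.

In high dimension, when none of the $N$ devices carries more than half of the objective, we find the minimax error in terms of the rounds, local steps, precisions and noise. The lower bound holds for every format and every randomized algorithm. A new algorithm matches it up to constants, except for a factor $\sqrt{\ln N}$ in one noise term.

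As a consequence, local steps become necessary at low precision. Take exact gradients and, up to a constant number of bits, the lowest precision that permits relative accuracy $1/\kappa$. Every minibatch method then needs order $\kappa$ rounds, whatever its batch size and number of devices. With order $\sqrt\kappa$ local steps, order $\sqrt\kappa$ rounds suffice, and this is optimal. For identical hardware and equal weights, we also obtain the minimum service delay up to a factor $O(\ln N)$.

## I. Introduction

The time needed to train a federated model consists of computing delay and communication delay. Chen et al. [1] proposed to minimize their sum, the *service delay*, by choosing the number of local steps together with the weight and gradient precisions. This requires knowing how many rounds each choice needs. They use a convergence bound for one algorithm, in which weight quantization adds an error floor, as it does in [2]. Such a bound cannot tell which trade-offs belong to the problem and which belong to the algorithm.

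The full-precision theory gives little reason to take local steps on heterogeneous data. For smooth convex losses with no similarity assumption, accelerated minibatch SGD is already worst-case optimal [3], [4]. Local methods such as ProxSkip [5] can match the accelerated round complexity but cannot improve it.

We show that quantized weights change this conclusion. Besides the floor, rounding causes an error that decays like gradient noise. In the worst case, this error cannot be averaged away over devices, minibatches or independent stochastic roundings. It decreases only with the number of *sequential* gradient evaluations, and these can be made without communicating.

Our contributions are as follows. They concern smooth convex losses and formats fixed in advance. The lower bounds need high dimension and device weights of at most $1/2$.

- We prove a lower bound in the rounds, local steps, noise, device weights and device precisions (Theorem 1). It uses only the number of representable vectors, so it covers fixed point, floating point, block scaling and vector quantization alike.
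- We give an algorithm, with full-precision state and messages, that matches the bound up to a factor $\sqrt{\ln N}$ in one term (Theorem 2). A device takes local steps when its rounding error exceeds the sampling error of one round. Otherwise it collects a minibatch.
- With exact gradients, we obtain a quadratic separation in rounds between local and minibatch methods. With noise, we show that a substantial saving of rounds forfeits the linear speedup in $N$. For identical hardware and equal weights, these results determine the service delay up to $O(\ln N)$ (Corollaries 1 and 2).

Section II sets up the model and Section III states the results. Section IV discusses related work and Section V concludes. The proofs are in the appendices.

## II. Federated Learning with Weight Quantization

### A. FL framework

A server and $N$ devices minimize
$$F(w)=\sum_{n=1}^N p_nF_n(w),\qquad w\in\mathbb R^d,\quad p_n>0,\quad \sum_n p_n=1 .$$
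Norms are Euclidean, and $\mathcal B$ is the closed ball of radius $B$ about the origin. The letters $c,C$ denote positive universal constants.

**Assumption 1.** Each $F_n$ is convex and $L$-smooth on $\mathbb R^d$, and $F$ has a global minimizer $w^*\in\mathcal B$.

**Assumption 2.** A query of device $n$ at $w$ returns, using fresh independent randomness, an unbiased estimate of $\nabla F_n(w)$ with mean squared error at most $\sigma^2$.

**Definition 1 (Format).** For $q\ge1$, a $q$-bit format is any nonempty set $\mathcal C\subset\mathbb R^d$ with $|\mathcal C|\le2^{qd}$.

Device $n$ has a $q_n$-bit format $\mathcal C_n$, and we write $r_n=2^{-q_n}B$. Scale factors, offsets and dither seeds are allowed if their bits are counted. Up to $d$ such bits increase $q_n$ by at most one.

**Definition 2 (Algorithm).** There are $R$ rounds. In each round, device $n$ makes $H$ queries in $\mathcal C_n$, one after another. A query may depend on shared randomness, on all answers from earlier rounds, and on the device's own earlier answers in the current round. The output $\hat w\in\mathbb R^d$ may depend on the shared randomness and on all answers. A *minibatch algorithm* chooses all queries of a round at its start; they need not coincide.

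The *error* of an algorithm is the supremum of $\mathbb EF(\hat w)-F(w^*)$ over all instances that satisfy Assumptions 1 and 2. Only the points at which gradients are evaluated are restricted. Our lower bound therefore also applies to methods that use stochastic rounding, keep no master weights, or compress their messages.

### B. The service delay

Suppose that one query takes time $t^{cp}$, which may depend on the precision, and one synchronization takes time $t^{cm}$. For identical hardware, the delay model of [1] takes the form
$$T_{tot}=R\,(Ht^{cp}+t^{cm}).$$
We call $(R,H)$ *feasible* for accuracy $\epsilon$ if, in every dimension, some formats with the given precisions and some algorithm have error at most $\epsilon$.

## III. Minimizing the Rounds and the Service Delay

### A. Lower bound

The bounds are built from six terms:
$$E_1=\frac{LB^2}{R^2},\qquad E_2=\sigma B\sqrt{\frac{\sum_np_n^2}{HR}},\qquad E_3=L\sum_np_nr_n^2,$$
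$$E_4=\frac{LB}{\sqrt{HR}}\sum_np_nr_n,\qquad E_5=\frac{B}{\sqrt R}\sum_np_n\min\Big\{Lr_n,\frac{\sigma}{\sqrt H}\Big\},\qquad E_6=\frac{LB}{\sqrt R}\sum_np_nr_n .$$
Here $E_1+E_2$ is the full-precision rate and $E_3$ is the floor. The other three terms describe the interaction of precision with local work.

**Theorem 1.** Suppose $\max_np_n\le1/2$. There is $d_0$, depending only on $N,H,R,(q_n)$ and $\sigma/(LB)$, such that for all $d\ge d_0$ and all $q_n$-bit formats, every algorithm has error at least
$$c\min\Big\{LB^2,\ E_1+E_2+E_3+E_4+\frac{E_5}{\sqrt{\ln N}}\Big\}.$$
Every minibatch algorithm has error at least $c\min\{LB^2,\ E_1+E_2+E_3+E_6\}$.

The proof is in Appendix A. We place a hard nonsmooth problem in a low-dimensional affine subspace. A representable point has a residue orthogonal to this subspace, and the residue nearly identifies the point. A smooth convex loss can use the residue to decide which part of the nonsmooth problem to reveal.

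An arbitrary format may contain dense clusters at many scales, where this identification fails. We therefore split the format into classes that are each sparse at their own scale, and treat the scales one at a time.

### B. A matching algorithm

Let $Q_n:\mathcal B\to\mathcal C_n$ be any map with
$$\|Q_n(w)-w\|\le4r_n. \tag{1}$$
Such a $q_n$-bit format exists, because a maximal $4r_n$-separated subset of $\mathcal B$ has at most $(1+2^{q_n-1})^d\le2^{q_nd}$ points. Rounding to the nearest point of a uniform grid with spacing $8r_n/\sqrt d$ also satisfies (1). By a volume count, it uses at most $2^{(q_n+2)d}$ points.

The algorithm partitions the devices into groups $g$ of weight $P_g=\sum_{n\in g}p_n$.

- Each device with $Lr_n>\sigma/\sqrt H$ is a *local group* by itself. It takes $h_g=H$ steps per round, with one sample per step. Put $\sigma_g=\sigma$.
- The other devices, if any, form one *pool*, whose updates are made by the server. It takes $h_g=1$ step per round, for which each member averages $H$ samples. Put $\sigma_g^2=\sigma^2\sum_{n\in g}p_n^2/(HP_g^2)$.

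The groups are coupled by a quadratic consensus penalty with coefficient $\gamma=36L$. The penalty is known exactly, so it can be given full momentum. The losses are seen only through rounding, so their momentum is capped.

The algorithm runs in stages with a length parameter $S$. In a group with $h=h_g$, number the steps of a stage $k=1,\dots,Sh$, and put $a_k=t/h$ if step $k$ belongs to round $t$. For $n\in g$ define
$$\vartheta_n=\min\Big\{1,\frac{r_n\sqrt{Sh}}B\Big\},\qquad m_{n,k}=\min\Big\{\sum_{i\le k}a_i,\ \frac S{h\vartheta_n}\Big\},\qquad \alpha_{n,k}=\frac{a_k}{m_{n,k}},$$
$$\beta_g=4L\Big(2+\frac Sh\sum_{n\in g}\frac{p_n}{P_g}\vartheta_n\Big)+\frac{\sigma_gS^{3/2}}{B\sqrt h}.$$

**Algorithm 1.** Start from $w'=0$. Run the following stage for $S=1,2,4,\dots$, as long as its $2S$ rounds fit in the remaining budget. Then output $w'$.

1. For $S$ rounds, device $n$ averages stochastic gradients at $Q_n(w')$ and obtains $c_n$. Put $c_g=\sum_{n\in g}p_nc_n/P_g$ and $\bar c=\sum_gP_gc_g$.
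2. Set $z_{g,0}=v_{n,0}=x_g^0=y_g^0=0$. For rounds $t=1,\dots,S$:
   - The server computes $\hat y_g=\frac{t-1}{t+1}y_g^{t-1}+\frac2{t+1}x_g^{t-1}$ and gives group $g$ the vector
   $$e_g^t=\gamma\Big(\hat y_g-\sum_{g'}P_{g'}\hat y_{g'}\Big)-(c_g-\bar c).$$
   - At each step $k$ of the round, each $n\in g$ queries at $Q_n\big((1-\alpha_{n,k})v_{n,k-1}+\alpha_{n,k}z_{g,k-1}\big)$. Let $\mathbf g_k$ be the average of the members' estimates with weights $p_n/P_g$. Update
   $$z_{g,k}=\arg\min_{z\in\mathcal B}\Big\{a_k\langle\mathbf g_k+e_g^t,z\rangle+\frac{\beta_g}2\|z-z_{g,k-1}\|^2+\frac{2\gamma}{h_g}\|z-x_g^{t-1}\|^2\Big\}, \tag{2}$$
   $$v_{n,k}=(1-\alpha_{n,k})v_{n,k-1}+\alpha_{n,k}z_{g,k}.$$
   - The server obtains the mean $x_g^t$ of this round's $z_{g,k}$ and sets $y_g^t=\frac{t-1}{t+1}y_g^{t-1}+\frac2{t+1}x_g^t$.
3. Replace $w'$ by $\sum_gP_gy_g^S$.

The update (2) is a projection onto a ball. Each device stores $O(1)$ vectors and exchanges $O(1)$ vectors per round.

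**Theorem 2.** For all $d$, all weights $p_n$, and all formats admitting maps (1), Algorithm 1 has error at most
$$C\min\{LB^2,\ E_1+E_2+E_3+E_4+E_5\}.$$
If all devices are instead placed in the pool, it is a minibatch algorithm with error at most $C\min\{LB^2,\ E_1+E_2+E_3+E_6\}$.

The proof is in Appendix B. The two theorems match up to constants for minibatch algorithms. They also do so for general algorithms when $\sigma=0$ or $N$ is bounded.

### C. Rounds and service delay

Let $N\ge2$, $p_n=1/N$ and $q_n=q$. Put
$$\kappa=\frac{LB^2}\epsilon,\qquad K_q=\frac{\kappa^2}{4^q},\qquad K_\sigma=\frac{\sigma^2B^2}{\epsilon^2}.$$
Assume $\kappa\ge C_0$, where $C_0$ is a large universal constant. By the term $E_3$, no pair $(R,H)$ is feasible if $4^q\le c\kappa$. In both corollaries we assume $4^q\ge C_0\kappa$.

**Corollary 1.** Let $\sigma=0$. For each $H$, the least feasible number of rounds is
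$$\Theta\Big(\sqrt\kappa+\frac{K_q}H\Big).$$
For minibatch algorithms it is $\Theta(\sqrt\kappa+K_q)$, for every $H$ and $N$.

Thus the accelerated round count is attainable exactly when $H4^q\gtrsim\kappa^{3/2}$. Each bit removed below $\frac34\log_2\kappa$ costs a factor of four in local steps. At $4^q=\Theta(\kappa)$, order $\sqrt\kappa$ local steps reduce the rounds from $\Theta(\kappa)$ to $\Theta(\sqrt\kappa)$.

**Corollary 2.** For any $\sigma\ge0$, every feasible pair satisfies
$$R\ge\frac{cK_q}{\ln N}\qquad\text{or}\qquad HR\ge\frac{cK_\sigma}{\ln N}. \tag{3}$$
The minimum service delay is at most a constant times
$$\sqrt\kappa\,t^{cm}+\Big(\sqrt\kappa+K_q+\frac{K_\sigma}N\Big)t^{cp}+\min\{K_qt^{cm},\ K_\sigma t^{cp}\}.$$
It is at least a constant times the same expression with the last term divided by $\ln N$.

By (3), a system that uses fewer than $cK_q/\ln N$ rounds needs, on each device, nearly the $K_\sigma$ samples of single-device training.

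*Proof of both corollaries.* The ratios $E_1/\epsilon,\dots,E_6/\epsilon$ are
$$\frac\kappa{R^2},\quad\sqrt{\frac{K_\sigma}{NHR}},\quad\frac\kappa{4^q},\quad\sqrt{\frac{K_q}{HR}},\quad\min\Big\{\sqrt{\frac{K_q}R},\sqrt{\frac{K_\sigma}{HR}}\Big\},\quad\sqrt{\frac{K_q}R}.$$
Substituting them in the theorems gives Corollary 1 and (3). Feasibility also forces $R\ge c\sqrt\kappa$ and $HR\ge c(\sqrt\kappa+K_q+K_\sigma/N)$. With (3), this gives the lower bound on the delay.

For the upper bound, take the better of two choices. The first is $R=\lceil C(\sqrt\kappa+K_q)\rceil$ with $H=1+\lfloor CK_\sigma/(NR)\rfloor$. The second is $R=\lceil C\sqrt\kappa\rceil$ with $H=\lceil C(K_q+K_\sigma)/R\rceil$. □

## IV. Related Work

*Low-precision training.* The bounds of [1], [2] concern particular rounded SGD methods. Recent analyses of stochastic rounding [6], [7] include lower bounds, again for specified iterations. The algorithm-independent bounds of [8] limit the bits of the gradient. We limit the point at which it is evaluated.

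*Inexact oracles.* The closest earlier work is by Devolder, Glineur and Nesterov [9]. They observe that evaluation at a shifted point is an instance of their $(\delta,L)$-oracle, and prove that fast methods must accumulate error for that oracle class. Their argument uses nonsmooth functions, which the class contains. It does not cover exact gradients of a smooth loss at points that the algorithm selects from a known format. Our capped momentum is a form of their intermediate gradient method [10].

*Local steps.* Round complexity at full precision is studied in [3]–[5], and time complexity in [11]. For homogeneous data, Woodworth et al. [12] prove a dichotomy between exploiting parallelism and exploiting local computation, also with a logarithmic gap. Inequality (3) is an analogue caused by quantization.

*Techniques.* Algorithm 1 combines capped momentum with gradient and communication sliding [13], [14] and corrections in the style of SCAFFOLD [15]. The lower bound uses Nemirovski's maximum of linear forms [16], random rotations and flat regions [17], and the rarely informative oracle of [18], [12]. The smoothing operator is of Lasry–Lions type [19]; its locality is studied in [20]. The proof for $E_1$ adapts [3], [17], and the proof for $E_2$ is the usual two-point argument. The decomposition of a format and the residue-dependent construction are the new parts of the lower bound.

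## V. Conclusion

For smooth convex FL in high dimension, the worst-case cost of weight quantization above its floor is paid in sequential gradient evaluations. When gradients are accurate, local steps supply these evaluations without extra communication. No number format avoids the cost.

The factor $\sqrt{\ln N}$ remains open. We have not treated nonconvex losses, or offsets drawn after the losses are fixed and not counted as bits. We have also not determined how far the state and messages of Algorithm 1 can be compressed.

## Appendix A. Proof of Theorem 1

### A.1 Additional Notation

Notation introduced here is local to this appendix. Most objects are built separately for each device, and we omit the index $n$ when possible. Put $b=B/2$ and $a=e^{-14}r$. For $j\ge0$ put
$$\eta_j=2^{-j},\qquad t_j=16^ja,\qquad s_j=\frac{t_j}{22},\qquad\tau_j=384\cdot128^ja,\qquad\Lambda_j=2^{-j}L.$$
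Let $J=\lfloor\log_{64}(e^{10}2^q)\rfloor$ and $M=\lceil2^J(q+1)\rceil$. Points of a format are called *codewords*.

For a convex function $f$ on a Euclidean space, define
$$\mathsf S_\Lambda f(u)=\sup_\xi\mathbb E\Big[f(u+\xi)-\frac\Lambda2\|\xi\|^2\Big],$$
where $\xi$ ranges over finitely supported random vectors with mean zero. This operator is monotone, commutes with adding constants, satisfies $\mathsf S_\Lambda f\ge f$, and fixes $\Lambda$-smooth functions.

The function $\mathsf S_\Lambda f$ is a supremum of convex functions. Also, $\mathsf S_\Lambda f-\frac\Lambda2\|\cdot\|^2$ is the concave envelope of $f-\frac\Lambda2\|\cdot\|^2$. Recall that a finite convex function $\phi$ is $\Lambda$-smooth exactly when $\phi-\frac\Lambda2\|\cdot\|^2$ is concave. Hence $\mathsf S_\Lambda f$ is convex and $\Lambda$-smooth whenever it is finite.

### A.2 Key Lemmas

**Lemma 1 (Decomposing a format).** *Every $q$-bit format has a partition into classes $\mathcal C^0,\dots,\mathcal C^J$ such that the sets $D_j=\{w:\operatorname{dist}(w,\mathcal C^j)\le t_j\}$ satisfy:*

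*(a) $\operatorname{vol}(D_j)\le e^{-d}(B/\sqrt d)^d$.*

*(b) $\Pr(X\in D_j)\le e^{-\eta_jd}$ for every Gaussian $X$ with any mean and with covariance $\varsigma^2I/d$, where $\varsigma\ge\tau_j/6$.*

*Proof.* Take nested partitions of $\mathbb R^d$ into cubes, with side $\ell_j=64^ja/\sqrt d$ at level $j$. A level-0 cube is *heavy* if it contains a codeword. A level-$(j+1)$ cube is heavy if more than a fraction $e^{-5\eta_jd}$ of its children are heavy.

Since $\sum_j\eta_j\le2$, the heavy cubes of any level have total volume at most
$$e^{10d}(2^qa/\sqrt d)^d=(e^{-4}B/\sqrt d)^d. \tag{4}$$
In particular, no cube above level $J$ is heavy. Put a codeword in $\mathcal C^j$ if $j$ is the least index for which its level-$(j+1)$ cube is not heavy. Then $\mathcal C^j$ is covered by the heavy level-$j$ cubes with non-heavy parents. Let $Z$ be the set of their centers.

Write $\ell=\ell_j$ and $\eta=\eta_j$. Let $k$ be the probability density on $\mathbb R$ proportional to $\exp(-\operatorname{dist}(\cdot,[-\ell/2,\ell/2])/(\eta\ell))$. Its normalizing constant is $(1+2\eta)\ell$. A point within Euclidean distance $t_j$ of a cube is within $\ell_1$-distance $t_j\sqrt d=\eta^2\ell d$ of it. Therefore
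$$\mathbf 1_{D_j}(w)\le(e^{3\eta}\ell)^d\sum_{o\in Z}\prod_{i=1}^dk(w_i-o_i). \tag{5}$$
Integrating (5) and using (4) proves (a).

For (b), put $h_i(s)=\mathbb E\,k(X_i-s)$. This is a mixture of Gaussian densities of variance $\varsigma^2/d$, so $\int|h_i'|\le\sqrt d/\varsigma$. Summing over the intervals $I$ of the level-$(j+1)$ partition of the $i$th axis gives
$$\sum_I|I|\sup_Ih_i\le1+64\ell\sqrt d/\varsigma\le1+\eta.$$
Each parent cube contains at most $e^{-5\eta d}64^d$ points of $Z$. Take expectations in (5) and group the terms by parent:
$$\Pr(X\in D_j)\le e^{3\eta d}e^{-5\eta d}(1+\eta)^d\le e^{-\eta d}.\qquad\square$$

Given a point $\theta$ and a subspace $V$, write $w=\theta+x_w+u_w$ with $x_w\in V$ and $u_w\in V^\perp$. A codeword $z$ is *central* if $\|x_z\|\le5b$. Two central codewords $z,z'\in\mathcal C^j$ are *neighbors* if $\|u_z-u_{z'}\|\le11s_j$.

**Lemma 2 (Choosing the subspace).** *Fix $m$. If $d$ is large enough in terms of $m,N,(q_n)$, there are $\theta$ with $\|\theta\|\le b$ and an $m$-dimensional subspace $V$ such that the following hold for every device and every central $z\in\mathcal C^j$.*

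*(a) $\|u_z\|>11s_j$.*

*(b) There is a subspace $W_z\subset V$ of dimension at most $M$ that contains $x_z$ and satisfies $\operatorname{dist}(x_{z'},W_z)\le\tau_j/2$ for all neighbors $z'$ of $z$.*

*Proof.* Draw $\theta$ uniformly from $[-b/\sqrt d,b/\sqrt d]^d$. Independently, let $A$ be a $d\times m$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $V$ be its range. With probability tending to one as $d\to\infty$, all singular values of $A$ lie in $[1/2,2]$.

Fix a finite net $\mathcal A$ of mesh $\min_na_n/4$ in the ball of radius $20b$ in $\mathbb R^m$. Its size does not depend on $d$. On the event above, every $x\in V$ with $\|x\|\le10b$ is within $a/2\le t_j/2$ of $A\alpha$ for some $\alpha\in\mathcal A$.

Since $11s_j=t_j/2$, failure of (a) then implies $\theta+A\alpha\in D_j$ for some $\alpha$. By Lemma 1(a), this has probability at most $e^{-d}$ for each $\alpha$, class and device.

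For (b), call $\alpha\in\mathcal A$ a *hit* for $z\in\mathcal C^j$ if $z+A\alpha\in D_j$. Consider a fixed sequence $\alpha_1,\dots,\alpha_M$ in which each point is at distance at least $\tau_j/6$ from the span of its predecessors. Given the images of those predecessors, $z+A\alpha_i$ is a Gaussian vector to which Lemma 1(b) applies. So all $M$ points are hits with probability at most $e^{-M\eta_jd}\le e^{-(q+1)d}$.

There are at most $2^{qd}$ codewords, and the number of sequences does not depend on $d$. Hence, with probability tending to one, no codeword of any device has such a sequence of hits. By greedy selection, all hits for $z$ are then within $\tau_j/6$ of a subspace $W'$ of dimension at most $M-1$.

If $z'$ is a neighbor of $z$, then $x_{z'}-x_z$ is within $a/2$ of some $A\alpha$, and this $\alpha$ is a hit. Thus $x_{z'}$ is within $\tau_j/3+a/2\le\tau_j/2$ of $W_z=AW'+\mathbb Rx_z$. □

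**Lemma 3 (Locality of smoothing).** *Let $\Phi$ be convex and $\frac34\Lambda$-smooth. Let $\tilde f\le f$ be finite convex functions with $\Phi\le f\le\Phi+\Lambda s^2/8$. If $\tilde f=f$ on the ball of radius $4s$ about $u$, then $\mathsf S_\Lambda\tilde f(u)=\mathsf S_\Lambda f(u)$.*

*Proof.* Put $\phi=\mathsf S_\Lambda\tilde f$ and $g=\nabla\phi(u)$. We have $\phi(u)\ge\Phi(u)$, and $\phi\le\Phi+\Lambda s^2/8$ everywhere. Convexity of $\phi$ gives, for all $\xi$,
$$\langle g-\nabla\Phi(u),\xi\rangle\le\tfrac38\Lambda\|\xi\|^2+\Lambda s^2/8 .$$
Hence $\|g-\nabla\Phi(u)\|\le0.44\Lambda s$. We claim that
$$f(u+\xi)\le\phi(u)+\langle g,\xi\rangle+\tfrac\Lambda2\|\xi\|^2 .$$
For $\|\xi\|\le4s$, this follows from $f(u+\xi)=\tilde f(u+\xi)\le\phi(u+\xi)$ and the smoothness of $\phi$. For $\|\xi\|\ge4s$, use $f\le\Phi+\Lambda s^2/8$, the smoothness of $\Phi$, and $\frac38+\frac{0.44}4+\frac1{128}<\frac12$.

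Taking expectations in the claim gives $\mathsf S_\Lambda f(u)\le\phi(u)$. Monotonicity gives the reverse inequality. □

**The hard losses.** Fix $\theta,V$ from Lemma 2 and orthonormal $v_1,\dots,v_T\in V$, all common to the devices. Each device has a slope $G$ with $0<G\le2^{-22}La$. This ensures
$$2G\tau_j\le\Lambda_js_j^2/8,\qquad5G/L\le\tau_j,\qquad3G/L\le b. \tag{6}$$

For $0\le i\le T$, let $U_i^j\subset V^\perp$ be the union of the closed balls of radius $5s_j$ about $u_z$, over all central $z\in\mathcal C^j$ satisfying
$$\langle v_l,x_z\rangle\le-\tau_j\quad\text{for all }1\le l<i.$$
With $\operatorname{dist}(u,\emptyset)=\infty$, define
$$\beta_i^j(u)=\frac{\Lambda_j}8\Big(\|u\|^2+\big(s_j^2-\operatorname{dist}(u,U_i^j)^2\big)_+\Big).$$
These functions are nonincreasing in $i$. They are convex, because the outer bracket is the supremum of $\|u\|^2$ and the affine functions $s_j^2+2\langle u,u'\rangle-\|u'\|^2$ for $u'\in U_i^j$.

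For $y=(y_0,\dots,y_T)$, write $Y_i=\max_{l\le i}y_l$. Set $\Gamma_i^{J+1}(y,u)=Y_i$. For $j=J,\dots,0$, set
$$f_i^j(y,u)=\max_{0\le l\le i}\{\Gamma_l^{j+1}(y,u)+\beta_l^j(u)\},\qquad\Gamma_i^j(y,\cdot)=\mathsf S_{\Lambda_j}f_i^j(y,\cdot).$$
For $x\in V$, let
$$y_0(x)=G\max\{-b/\sqrt T,\ 2\|x\|-4b\},\qquad y_i(x)=G\langle v_i,x\rangle\quad(i\ge1).$$
Finally, define
$$F^{(i)}(w)=\min_{x\in V}\Big\{\Gamma_i^0(y(x),u_w)+\frac L2\|x-x_w\|^2\Big\}. \tag{7}$$
The device's loss is $F^{(T)}$. For $i<T$, let $\tilde F^{(i)}$ be $F^{(i+1)}$ with the function $y_{i+1}$ replaced by zero. Among the vectors $v_l$, both $F^{(i)}$ and $\tilde F^{(i)}$ depend only on $v_1,\dots,v_i$.

**Lemma 4 (Regularity).** *All $F^{(i)}$ and $\tilde F^{(i)}$ are convex and $L$-smooth, and their defining minima are attained within $2G/L$ of $x_w$. For $i\le i'$,*
$$0\le\Gamma_{i'}^j-\Gamma_i^j\le Y_{i'}-Y_i. \tag{8}$$
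*The loss $F^{(T)}$ attains its minimum $-Gb/\sqrt T$ at $w^*=\theta-\frac b{\sqrt T}\sum_iv_i\in\mathcal B$, and*
$$F^{(T)}(w)\ge\max_{0\le i\le T}y_i(x_w)-2G^2/L. \tag{9}$$

*Proof.* Use downward induction on $j$. The functions $\Gamma_i^{j+1}$ are nondecreasing in $i$. Hence, for fixed $y$,
$$\Phi\le f_i^j\le\Phi+\Lambda_js_j^2/8,\qquad\text{where }\Phi=\Gamma_i^{j+1}+\Lambda_j\|u\|^2/8. \tag{10}$$
Here $\Phi$ is convex and $\frac34\Lambda_j$-smooth in $u$. Thus $\Gamma_i^j$ is finite and $\Lambda_j$-smooth in $u$.

Both steps of the recursion preserve joint convexity in $(y,u)$, monotonicity in $y$, and the identity $\Gamma(y+\lambda\mathbf1,u)=\Gamma(y,u)+\lambda$. In particular, $\Gamma_i^j$ is 1-Lipschitz in $y$ for the maximum norm. For $i<l\le i'$, the induction hypothesis gives
$$\Gamma_l^{j+1}+\beta_l^j\le\Gamma_i^{j+1}+\beta_i^j+Y_{i'}-Y_i,$$
which proves (8).

The expression minimized in (7) is jointly convex in $(x,w)$, so $F^{(i)}$ is convex. For each $x$, the expression minus $\frac L2\|w\|^2$ is concave in $w$. An infimum of concave functions is concave, so $F^{(i)}$ is $L$-smooth. The first term in (7) is $2G$-Lipschitz in $x$, which locates the minimizer. The same arguments apply to $\tilde F^{(i)}$.

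By Lemma 2(a), the positive part in $\beta_i^j$ vanishes unless $\|u\|>5s_j$. Hence $0\le\beta_i^j\le\Lambda_j\|u\|^2/4$, and induction gives
$$Y_i\le\Gamma_i^j\le Y_i+\Lambda_j\|u\|^2/2 .$$
The left inequality gives (9) and $F^{(T)}\ge-Gb/\sqrt T$. The right inequality gives equality at $w^*$. □

Call a unit vector $v\in V$ *hidden at a codeword $z$* if $z$ is not central, or if the projection of $v$ on $W_z$ has norm at most $G/(5bL)$. If $v$ is hidden at a central $z\in\mathcal C^j$, then Lemma 2(b) and (6) give
$$|\langle v,x_z\rangle|\le G/L,\qquad|\langle v,x_{z'}\rangle|<\tau_j\quad\text{for every neighbor }z'\text{ of }z. \tag{11}$$

**Lemma 5 (One new direction per query).** *Let $0\le k<T$, and suppose $v_{k+1},\dots,v_T$ are hidden at a codeword $z$. Then*
$$\nabla F^{(T)}(z)=\nabla F^{(k+1)}(z),\qquad\|\nabla F^{(k+1)}(z)-\nabla\tilde F^{(k)}(z)\|\le5G.$$

*Proof.* Since $F^{(k+1)}\le F^{(T)}$ and both are differentiable, the first claim follows if their values agree at $z$. Let $x$ attain the minimum defining $F^{(k+1)}(z)$, and fix $y=y(x)$. It suffices to prove
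$$\Gamma_T^0(y,u_z)=\Gamma_{k+1}^0(y,u_z). \tag{12}$$

If $Y_T=Y_{k+1}$, then (12) follows from (8). This case includes every noncentral $z$, because then $\|x\|\ge4b$ and $y_0\ge G\|x\|$.

Otherwise $z$ is central, say $z\in\mathcal C^j$, and $Y_T$ is attained at an index above $k+1$. By (11), $Y_T\le3G^2/L$. Let $i\ge1$ be the least index with $\langle v_i,x_z\rangle>-\tau_j$. Then $i\le k+1$, and (6) gives
$$Y_T-Y_i\le G\tau_j+5G^2/L\le\Lambda_js_j^2/8. \tag{13}$$

Consider any $u$ within $5s_j$ of $u_z$. By the choice of $i$, we have $u\in U_i^j$, so $\beta_i^j(u)=\Lambda_j(\|u\|^2+s_j^2)/8$.

Now let $l\ge k+2$. Any codeword $z'$ contributing to $U_l^j$ has $\langle v_{k+1},x_{z'}\rangle\le-\tau_j$. By (11) it is not a neighbor of $z$. Thus $\operatorname{dist}(u,U_l^j)\ge s_j$ and $\beta_l^j(u)=\Lambda_j\|u\|^2/8$. By (8) and (13),
$$\Gamma_l^{j+1}(y,u)+\beta_l^j(u)\le\Gamma_i^{j+1}(y,u)+\beta_i^j(u).$$
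Therefore $f_T^j=f_{k+1}^j$ on the ball of radius $5s_j$ about $u_z$. By (10) and Lemma 3, $\Gamma_T^j=\Gamma_{k+1}^j$ on the ball of radius $s_j$.

On this smaller ball all $\Gamma_l^j$ with $l\ge k+1$ coincide. Suppose $j\ge1$. Since $\beta_l^{j-1}$ is nonincreasing in $l$ and $s_j\ge5s_{j-1}$, we get $f_T^{j-1}=f_{k+1}^{j-1}$ on the ball of radius $5s_{j-1}$. Applying Lemma 3 repeatedly, down to level zero, proves (12).

For the second claim, put $\psi=F^{(k+1)}-\tilde F^{(k)}$ and let $\|w-z\|\le G/L$. Both defining minima at $w$ are attained within $3G/L$ of $x_z$. If $z$ is central, then $|y_{k+1}|\le4G^2/L$ there, so $|\psi(w)|\le4G^2/L$. If $z$ is not central, then $y_0\ge\max\{0,y_1,\dots,y_T\}$ there, so $\psi(w)=0$ by (8).

Both functions are convex and $L$-smooth, so
$$|\psi(z+\xi)-\psi(z)-\langle\nabla\psi(z),\xi\rangle|\le L\|\xi\|^2/2 .$$
Use the two vectors $\xi$ of length $G/L$ parallel to $\nabla\psi(z)$. Subtracting gives $\|\nabla\psi(z)\|\le4.5G$. □

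### A.3 Main Results

Fix the formats and an algorithm, and let $\mathcal E$ be its error. We prove a separate lower bound for each term. Averaging these bounds proves the theorem.

**The term $E_3$.** Apply Lemma 2 with $m=1$, and let the unit vector $v$ span $V$. Fix a smooth cutoff $\chi$ equal to one on $(-\infty,1/4]$ and zero on $[1,\infty)$. For a small universal $c_1\in(0,1/2)$, the functions
$$h^\pm(\xi)=\tfrac12\|\xi\|^2\mp c_1\langle v,\xi\rangle\chi(\|\xi\|^2)$$
have Hessians between $I/2$ and $3I/2$. Their minimizers are $\pm c_1v$, and they agree outside the unit ball. Put
$$F_n^\pm(w)=\frac{La_n^2}6\,h^\pm\Big(\frac{x_w}b+\frac{2u_w}{a_n}\Big).$$
These losses are convex and $L$-smooth, with common minimizers $\theta\pm c_1bv\in\mathcal B$.

By Lemma 2(a), the argument of $h^\pm$ has norm greater than one at every codeword. The two instances therefore give identical exact gradients to the algorithm. At every point, their suboptimalities sum to at least $\frac{c_1^2L}{12}\sum_np_na_n^2$. Hence $\mathcal E\ge cE_3$.

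**The terms $E_4,E_5,E_6$.** Use the losses (7), with $v_1,\dots,v_T$ a uniformly random orthonormal sequence in $V$.

At a codeword $z$, let $k$ be the largest index such that $v_k$ is not hidden, with $k=0$ if there is none. If $k=T$, the oracle returns the exact gradient. Otherwise it returns
$$\nabla\tilde F^{(k)}(z)+\frac\zeta\pi\big(\nabla F^{(k+1)}(z)-\nabla\tilde F^{(k)}(z)\big), \tag{14}$$
where each query has its own independent $\zeta\sim\mathrm{Bernoulli}(\pi)$. By Lemma 5, the oracle is unbiased, with mean squared error at most $25G^2(1-\pi)/\pi$.

Call $\zeta=1$ a success, and assign *depths* as follows.

- The first round starts at depth zero.
- A query's depth is the starting depth of its round plus the number of earlier successes of that device in the round.
- After a round, the starting depth increases by the largest number of successes of any device in that round.

For a minibatch algorithm, we instead assign depth $t-1$ to all queries in round $t$, and final depth $R$.

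We will choose $T$ so that the final depth is at most $T-1$ with probability at least $1/2$. Condition on such values of the $\zeta$'s and on the algorithm's randomness.

Consider a simulated run in which a query of depth $\lambda$ is answered by (14), with $k$ computed using only $v_1,\dots,v_\lambda$. This answer involves $v_{\lambda+1}$ only on a success, and never involves a later vector. By induction, every simulated query of depth $\lambda$ is a function of $v_1,\dots,v_\lambda$. The simulated output is a function of $v_1,\dots,v_{T-1}$.

Given $v_1,\dots,v_\lambda$, each later $v_i$ is uniform on the unit sphere of a space of dimension at least $m-T$. Its projection on $W_z$ has expected squared norm at most $M/(m-T)$. Note that $M$ does not depend on $m$. By Markov's inequality and a union bound, we can choose $m$ so large that both of the following hold with probability at least $1/2$:

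- At each simulated query of depth $\lambda$, all $v_i$ with $i>\lambda$ are hidden.
- The simulated output satisfies $\|x_{\hat w}\|>5b$ or $\langle v_T,x_{\hat w}\rangle\ge-b/(2\sqrt T)$.

We then take $d$ large enough for Lemma 2. The first event makes the real and simulated runs identical. On the second, $\max_iy_i(x_{\hat w})\ge-G_nb/(2\sqrt T)$ for every device. Lemma 4 therefore gives
$$\mathcal E\ge\frac14\sum_np_n\Big(\frac{G_nb}{2\sqrt T}-\frac{2G_n^2}L\Big).$$
Since $\sum_np_nG_n^2/L\le E_3\le C\mathcal E$, we conclude that
$$\mathcal E\ge\frac{cB}{\sqrt T}\sum_np_nG_n. \tag{15}$$

Take $\pi=1$ and $G_n=2^{-22}La_n$, so that the oracle is exact. With $T=HR+1$, (15) gives $\mathcal E\ge cE_4$. For a minibatch algorithm, $T=R+1$ gives $\mathcal E\ge cE_6$.

If $\sigma>0$, take $\pi=1/H$ and $G_n=\min\{2^{-22}La_n,\ \sigma/(5\sqrt H)\}$. Assumption 2 holds. The number $X_n$ of successes of one device in a round satisfies $\mathbb Ee^{X_n}\le e^{e-1}$, so $\mathbb E\max_nX_n\le\ln N+2$. By Markov's inequality, we may take $T=\lfloor2R(\ln N+2)\rfloor+1$. Since $N\ge2$, (15) gives $\mathcal E\ge cE_5/\sqrt{\ln N}$.

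**The term $E_1$.** Since $\max_np_n\le1/2$, we can split the devices into two sets of weight at least $1/4$ each. Call them odd and even.

Let $T=2R+1$ and draw a uniformly random orthonormal sequence $v_1,\dots,v_T$ in $\mathbb R^d$. Put $\xi_0=B/\sqrt T$, $\xi_i(w)=\langle v_i,w\rangle$ and $\omega=\xi_0/(4T)$. Let $K_{\rm odd}$ consist of the points of $\mathcal B$ satisfying $\xi_{i-1}-\xi_i\le\omega$ for all odd $i\in\{1,\dots,T\}$. Define $K_{\rm even}$ likewise. Each device has the convex $L$-smooth loss $\frac L2\operatorname{dist}(\cdot,K)^2$ for its own set $K$, with exact gradients. All losses vanish at $\xi_0\sum_iv_i\in\mathcal B$.

Fix the algorithm's randomness, and simulate round $t$ using only the constraints with $i\le2t$. By induction, the queries of odd devices in that round, and their projections on the enlarged set, depend only on $v_1,\dots,v_{2t-1}$. Those of even devices depend only on $v_1,\dots,v_{2t}$. In each case the omitted constraints involve only later vectors.

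Let $w'$ be the projection of the simulated output on $\mathcal B$; it does not depend on $v_T$. All these projections have norm at most $B$. For large $d$, with probability at least $1/2$, their inner products with all the respective later vectors are at most $\omega/2$ in absolute value. The omitted constraints then hold at the projected queries, so the simulation agrees with the real run.

On this event, $\sum_{i=1}^T(\xi_{i-1}-\xi_i-\omega)\ge\xi_0/2$ at $w'$. Constraints of one parity have orthogonal normals of length at most $\sqrt2$. Projection on $\mathcal B$ does not increase the distance to either set. Evaluating the $\xi_i$ at $w'$, we get
$$F(\hat w)\ge\frac L{16}\sum_{i=1}^T(\xi_{i-1}-\xi_i-\omega)_+^2\ge\frac{LB^2}{64T^2}.$$
Hence $\mathcal E\ge cE_1$.

**The term $E_2$.** Suppose $\sigma>0$. Put $P=\sum_np_n^2$ and $\mu=\min\{L,\frac\sigma{2B}\sqrt{P/(HR)}\}$. Let
$$F_n^\pm(w)=\frac\mu2w_1^2\mp\frac{p_n}P\mu Bw_1,$$
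and add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of each gradient. The two averages are minimized at $(\pm B,0,\dots,0)$, and their suboptimalities sum to at least $\mu B^2$ everywhere.

The Kullback–Leibler divergence between the two transcripts is $2HR\mu^2B^2/(P\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus $\mathcal E\ge\mu B^2/4\ge c\min\{LB^2,E_2\}$. This completes the proof of Theorem 1. □

## Appendix B. Proof of Theorem 2

### B.1 Additional Notation

Fix a stage and put $A=S(S+1)/2$ and $F_g=\sum_{n\in g}p_nF_n/P_g$. On tuples $x=(x_g)$, use the inner product $\sum_gP_g\langle x_g,x_g'\rangle$. With $\bar x=\sum_gP_gx_g$, define
$$\Pi(x)=\sum_gP_g\Big(\frac\gamma2\|x_g-\bar x\|^2-\langle c_g,x_g-\bar x\rangle\Big),\qquad\Psi(x)=\sum_gP_gF_g(x_g)+\Pi(x).$$
The function $\Pi$ is convex and $\gamma$-smooth, and vanishes on constant tuples. Its gradient at $\hat y$ in round $t$ is $(e_g^t)$. Finally, put
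$$\phi(S)=\frac{LB^2}{S^2}+E_3+\sum_g\frac B{\sqrt{h_gS}}\Big(P_g\sigma_g+L\sum_{n\in g}p_nr_n\Big).$$

### B.2 Key Lemmas

**Lemma 6 (Capped momentum).** *Let $f$ be convex and $\Lambda$-smooth. Let $m_0=0$, $0<a_k\le m_k\le m_{k-1}+a_k$ and $\alpha_k=a_k/m_k$. Suppose that, for $k=1,\dots,K$,*
$$v_k=(1-\alpha_k)v_{k-1}+\alpha_kz_k,\qquad\|w_k-(1-\alpha_k)v_{k-1}-\alpha_kz_{k-1}\|\le\rho.$$
*Let $\bar z=\sum_ka_kz_k/\sum_ka_k$. Then, for every $w$,*
$$\Big(\sum_ka_k\Big)\big(f(\bar z)-f(w)\big)\le\sum_k\Big[a_k\langle\nabla f(w_k),z_k-w\rangle+\frac{\Lambda a_k^2}{m_k}\|z_k-z_{k-1}\|^2+\Lambda\rho^2m_k\Big].$$

*Proof.* Let $\ell_k\le f$ be the tangent affine function at $w_k$. Smoothness gives
$$f(v_k)\le\ell_k(v_k)+\tfrac\Lambda2\|v_k-w_k\|^2\le(1-\alpha_k)f(v_{k-1})+\alpha_k\ell_k(z_k)+\Lambda\alpha_k^2\|z_k-z_{k-1}\|^2+\Lambda\rho^2 .$$
Also $\ell_k(z_k)\le f(w)+\langle\nabla f(w_k),z_k-w\rangle$.

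Multiply by $m_k$, sum over $k$, and collect the values $f(v_k)$ on the left. Their coefficients are $\lambda_k=m_k+a_{k+1}-m_{k+1}\ge0$ for $1\le k<K$, and $\lambda_K=m_K$. The identity $m_kv_k-(m_k-a_k)v_{k-1}=a_kz_k$ gives $\sum_k\lambda_kv_k=\sum_ka_kz_k$, and similarly $\sum_k\lambda_k=\sum_ka_k$. Jensen's inequality finishes the proof. □

**Lemma 7 (One stage).** *We have $\mathbb E\Psi(y^S)-F(w^*)\le C\phi(S)$.*

*Proof.* Fix a group, and omit its index from $z,x,h,\beta$. Write $\Delta_k=\|z_k-z_{k-1}\|^2$. The optimality condition of (2) gives
$$\begin{aligned}a_k\langle\mathbf g_k+e_g^t,z_k-w^*\rangle\le{}&\frac\beta2\big(\|z_{k-1}-w^*\|^2-\|z_k-w^*\|^2-\Delta_k\big)\\&+\frac{2\gamma}h\big(\|x^{t-1}-w^*\|^2-\|z_k-w^*\|^2-\|z_k-x^{t-1}\|^2\big).\end{aligned}$$
Sum over $k$, applying Jensen's inequality to the last two norms within each round:
$$\begin{aligned}\sum_ka_k\langle\mathbf g_k,z_k-w^*\rangle&+\sum_tt\langle e_g^t,x^t-w^*\rangle\\&\le\Big(\frac\beta2+2\gamma\Big)B^2-\frac\beta2\sum_k\Delta_k-2\gamma\sum_t\|x^t-x^{t-1}\|^2.\end{aligned}\tag{16}$$

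Let $\nu_k$ be the noise in $\mathbf g_k$. Given the past, it has mean zero and second moment at most $\sigma_g^2$. Hence
$$\mathbb E[-a_k\langle\nu_k,z_k-w^*\rangle]=\mathbb E[-a_k\langle\nu_k,z_k-z_{k-1}\rangle]\le\frac{a_k^2\sigma_g^2}\beta+\frac\beta4\mathbb E\Delta_k. \tag{17}$$

Apply Lemma 6 to each $F_n$, $n\in g$, with $\rho=4r_n$ and $w=w^*$. Here $\sum_ka_k=A$ and $\bar z=y_g^S$. In round $t$ we have $\sum_{i\le k}a_i\ge t^2/(2h)$. It follows that
$$\frac{a_k^2}{m_{n,k}}\le2+\frac{S\vartheta_n}h,\qquad\sum_km_{n,k}\le\frac{S^2}{\vartheta_n},\qquad\sum_ka_k^2\le\frac{S^3}h.$$
After averaging over $n\in g$ with weights $p_n/P_g$, the coefficient of $\Delta_k$ is at most $\beta/4$.

Next apply Lemma 6 to $\Pi$ and the sequence $x^t$, with weights $t$, $m_t=t(t+1)/2$ and $\rho=0$. Compare with the constant tuple $w^*$:
$$A\,\Pi(y^S)\le\sum_gP_g\sum_t\big[t\langle e_g^t,x_g^t-w^*\rangle+2\gamma\|x_g^t-x_g^{t-1}\|^2\big].$$

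Add the bounds for the $F_n$, weighted by $p_n$, and use (16) and (17). The negative terms in (16) absorb all squared increments, leaving
$$A\big(\mathbb E\Psi(y^S)-F(w^*)\big)\le\sum_gP_g\Big[\Big(\frac{\beta_g}2+2\gamma\Big)B^2+\frac{\sigma_g^2S^3}{h_g\beta_g}\Big]+16LS^2\sum_n\frac{p_nr_n^2}{\vartheta_n}.$$
The choice of $\vartheta_n$ gives
$$\frac{B^2\vartheta_n}{Sh}\le\frac{Br_n}{\sqrt{Sh}},\qquad\frac{r_n^2}{\vartheta_n}\le r_n^2+\frac{Br_n}{\sqrt{Sh}}.$$
Substitute $\beta_g$ and divide by $A\ge S^2/2$. □

### B.3 Main Results

Let $w'$ and $w=\sum_gP_gy_g^S$ be the input and output of a stage. Let $D'$ and $D$ be their expected suboptimalities. All iterates lie in $\mathcal B$, so both are at most $2LB^2$. We claim that
$$D\le D'/8+C\phi(S). \tag{18}$$

If there is only one group, then $\Psi(y^S)=F(w)$, and Lemma 7 proves (18).

Otherwise, convexity of each $F_g$ and completion of the square give
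$$\Psi(y^S)\ge F(w)-\frac1{2\gamma}\sum_gP_g\|\nabla F_g(w)-c_g\|^2. \tag{19}$$
Since the losses are convex and smooth and $\nabla F(w^*)=0$, every point $z$ satisfies
$$\sum_gP_g\|\nabla F_g(z)-\nabla F_g(w^*)\|^2\le2L\big(F(z)-F(w^*)\big).$$
Split $\nabla F_g(w)-c_g$ into four parts: the gradient difference between $w$ and $w^*$, the difference between $w^*$ and $w'$, the rounding error, and the sampling error. This yields
$$\mathbb E\sum_gP_g\|\nabla F_g(w)-c_g\|^2\le8L(D+D')+64LE_3+4\sum_g\frac{P_g\sigma_g^2}{h_gS}.$$

With more than one group, some device is local. Therefore $\sigma_g/\sqrt{h_g}\le\sigma/\sqrt H\le LB$ for every group, and the last sum is at most $L\phi(S)$. With $\gamma=36L$, (19) and Lemma 7 give $D\le(D+D')/9+C\phi(S)$. This proves (18).

We have $\phi(S/2)\le4\phi(S)$, and the initial suboptimality is at most $LB^2/2$. Iterating (18) therefore bounds the final error by $C\phi(S)$, where $S$ is the parameter of the last stage.

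The stages use $4S-2$ rounds in total, so $S\ge R/8$ when $R\ge2$. The error is then at most $C\phi(R)$. For $R=1$, the output is zero and the same bound holds.

Finally, the grouping rule gives $\phi(R)\le E_1+E_2+E_3+E_4+E_5$. If every device is pooled, then $\phi(R)=E_1+E_2+E_3+E_6$. Together with the bound $2LB^2$, this proves Theorem 2. □
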